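# A Short Convergence Proof for the Inertial Proximal Gradient Method with Adaptive Stepsize and Summable Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof that the inertial proximal gradient method of Kankam and Cholamjiak converges weakly. It applies to convex problems in a Hilbert space that have a minimizer and whose smooth part has a Lipschitz gradient, with summable inertial parameters and any stepsize parameter $\delta\in(0,1)$. A single estimate gives boundedness, convergence of the objective values and weak convergence. The original theorem also asserts a product bound on the iterates. We show that its printed constant is false in general, and prove the bound with a corrected constant.

**MSC:** 65K05; 90C25; 90C30

**Keywords:** proximal gradient method; inertia; adaptive stepsize; weak convergence

## 1. Introduction and Preliminaries

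Many models in imaging and data analysis combine a smooth fitting term with a nonsmooth penalty. They lead to the problem

$$\min_{x\in H}F(x),\qquad F=f+g, \tag{1.1}$$

on a real Hilbert space $H$. Here $f:H\to\mathbb R$ is convex and differentiable, and $g:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. In particular, $F$ is weakly lower semicontinuous. We write $S=\operatorname{argmin}F$.

For $\alpha>0$, the operator $\operatorname{prox}_{\alpha g}=(Id+\alpha\partial g)^{-1}$ is a nonexpansive map from $H$ into $\operatorname{dom}g$, and by definition

$$u=\operatorname{prox}_{\alpha g}(y)\iff \frac{y-u}{\alpha}\in\partial g(u). \tag{1.2}$$

The points of $S$ are the solutions of

$$x=\operatorname{prox}_{\alpha g}(x-\alpha\nabla f(x)). \tag{1.3}$$

These standard facts can be found in [1]. Iterating the right side of (1.3) gives the forward-backward method.

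In 2009, Beck and Teboulle [2] accelerated that method by extrapolation. In its basic form, their scheme uses a Lipschitz constant $L$ of $\nabla f$.

**Algorithm 1.1.** Starting from $x^0=x^1$ and $t_0=1$, put $t_n=\frac12\big(1+\sqrt{1+4t_{n-1}^2}\big)$ and

$$z^n=x^n+\frac{t_{n-1}-1}{t_n}(x^n-x^{n-1}),\qquad x^{n+1}=\operatorname{prox}_{g/L}\Big(z^n-\frac1L\nabla f(z^n)\Big).$$

In 2016, Bello Cruz and Nghia [3] chose the stepsize by a linesearch on gradient differences.

**Algorithm 1.2.** Fix $\sigma>0$, $\theta\in(0,1)$, $\delta\in(0,\frac12)$ and $x^0\in\operatorname{dom}g$. Put $x^{n+1}=\operatorname{prox}_{\alpha_ng}(x^n-\alpha_n\nabla f(x^n))$, where $\alpha_n$ is the first of $\sigma,\sigma\theta,\sigma\theta^2,\dots$ for which

$$\alpha_n\|\nabla f(x^{n+1})-\nabla f(x^n)\|\le\delta\|x^{n+1}-x^n\|.$$

Salzo [4] treated this linesearch for all $\delta\in(0,1)$. His analysis uses the decrease of $F(x^n)$, a property that inertia can destroy.

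In 2023, Kankam and Cholamjiak [5] combined inertia with a stepsize that needs no linesearch (Algorithm 2.1 below). For a Lipschitz gradient, $\delta\in(0,1)$ and summable inertial parameters $\theta_n\geq0$, their Theorem 2.2 asserts weak convergence to a point of $S$. It also asserts that, for each $x_*\in S$,

$$\|x^{n+1}-x_*\|\le K\prod_{j=1}^n(1+2\theta_j),\qquad K=\max\{\|x^1-x_*\|,\|x^2-x_*\|\}. \tag{1.4}$$

Their proof discards a term with coefficient $1-2\delta\alpha_n/\alpha_{n+1}$, which requires this coefficient to be nonnegative. It can be negative in early iterations for any $\delta$. Its limit is $1-2\delta$, whereas the later part of that proof uses the value $1-\delta$. The argument therefore does not establish convergence for $\delta\in[\frac12,1)$.

This paper gives a shorter proof that covers every $\delta\in(0,1)$ and quotes no convergence lemma. The bound (1.4) cannot be proved as printed, because it has counterexamples for every $\delta$. We prove it with the printed $K$ when the above coefficient is nonnegative for $n\ge2$. In general, we prove it with $K$ multiplied by a factor depending only on $\delta$, $\alpha_1L$ and $\sum\theta_n$.

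Several ideas come from earlier work. Inequality (2.5) below is a form of [3, Proposition 4.1] and [5, (2.8)]. Testing such an inequality at both a minimizer and the previous iterate is familiar from [2]. Energies that combine distance and objective gap are used for noninertial adaptive methods by Malitsky and Mishchenko [6] and by Latafat, Themelis and Patrinos [7]. Inertia is viewed as a summable perturbation in [8], among other places, and our last step is Opial's argument [9]. The simplification here is the completed square (2.6), which lets the triangle inequality remove the inertial term for all $\delta<1$ at once.

Section 2 contains the proofs, Section 3 computes the counterexample, and Section 4 concludes.

## 2. Main Results

Let $f$ and $g$ be as in (1.1). Suppose that $\nabla f$ is $L$-Lipschitz continuous on $H$, with $L>0$, and that $S\ne\emptyset$.

**Algorithm 2.1** ([5]). Choose $\delta\in(0,1)$, $\alpha_1>0$, numbers $\theta_n\ge0$ and $x^0=x^1\in H$. For $n\ge1$, put

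$$z^n=x^n+\theta_n(x^n-x^{n-1}), \tag{2.1}$$

$$x^{n+1}=\operatorname{prox}_{\alpha_ng}(z^n-\alpha_n\nabla f(z^n)), \tag{2.2}$$

$$\alpha_{n+1}=\min\left\{\alpha_n,\ \frac{\delta\|z^n-x^{n+1}\|}{\|\nabla f(z^n)-\nabla f(x^{n+1})\|}\right\}, \tag{2.3}$$

where the quotient is read as $+\infty$ if its denominator vanishes.

The conditions $S\neq\emptyset$ and $\alpha_1>0$ are used tacitly in [5]. That paper writes $\alpha_1\ge0$, but $\alpha_1=0$ would make every stepsize zero.

**Theorem 2.2.** *Suppose that $\Theta:=\sum_{n=1}^\infty\theta_n<+\infty$. Then the iterates of Algorithm 2.1 have the following properties.*

(1) *For each $x_*\in S$ there is a constant $K_*$ such that*

$$\|x^{n+1}-x_*\|\le K_*\prod_{j=1}^n(1+2\theta_j)\qquad(n\ge1).$$

*If $2\delta\alpha_n\le\alpha_{n+1}$ for all $n\ge2$, one can take $K_*=\max\{\|x^1-x_*\|,\|x^2-x_*\|\}$.*

(2) *The sequence $(x^n)$ converges weakly to a point of $S$, and $F(x^n)\to\min F$.*

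*Proof.* The quotient in (2.3) is at least $\delta/L$. Hence $(\alpha_n)$ is nonincreasing with limit $\alpha\ge\min\{\alpha_1,\delta/L\}>0$, and $q_n:=\delta\alpha_n/\alpha_{n+1}\to\delta<1$. We can therefore fix $\lambda\ge0$ and $N\ge2$ such that

$$2(1+\lambda)(1-q_n)\ge1\qquad(n\ge N). \tag{2.4}$$

For a given $n$, write $p=z^n-x^{n+1}$ and $d=z^n-x^n$. For $x\in\operatorname{dom}g$, convexity and (1.2) give

$$\begin{aligned}
g(x^{n+1})-g(x)&\le\langle p/\alpha_n-\nabla f(z^n),\,x^{n+1}-x\rangle,\\
f(z^n)-f(x)&\le\langle\nabla f(z^n),\,z^n-x\rangle,\\
f(x^{n+1})-f(z^n)&\le-\langle\nabla f(x^{n+1}),\,p\rangle.
\end{aligned}$$

Add these inequalities. The gradient terms sum to $\langle\nabla f(z^n)-\nabla f(x^{n+1}),p\rangle$, which is at most $\delta\|p\|^2/\alpha_{n+1}$ by (2.3). Thus

$$\alpha_n\big(F(x^{n+1})-F(x)\big)\le\langle p,z^n-x\rangle-(1-q_n)\|p\|^2. \tag{2.5}$$

Fix $x_*\in S$ and put $a_n=\|x^n-x_*\|$. For $n\ge2$ we have $x^n\in\operatorname{dom}g$, and we define

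$$e_n=F(x^n)-F(x_*)\geq 0,\qquad r_n=\sqrt{a_n^2+2\lambda\alpha_ne_n}\geq a_n.$$

Let $n\ge N$ and $w=z^n-x_*+\lambda d$. Add (2.5) at $x=x_*$ to $\lambda$ times (2.5) at $x=x^n$. By (2.4),

$$2\alpha_n\big((1+\lambda)e_{n+1}-\lambda e_n\big)\le2\langle p,w\rangle-\|p\|^2=\|w\|^2-\|w-p\|^2,$$

that is,

$$\|x^{n+1}-x_*+\lambda d\|^2+2(1+\lambda)\alpha_ne_{n+1}\le\|x^n-x_*+(1+\lambda)d\|^2+2\lambda\alpha_ne_n. \tag{2.6}$$

Both sides are squared norms in $H\times\mathbb R$. Take square roots and remove the two multiples of $d$ by the triangle inequality, at a total cost of $(1+2\lambda)\|d\|$. Since $\alpha_n\ge\alpha_{n+1}\ge\alpha$ and $\|d\|\le\theta_n(a_n+a_{n-1})$, we obtain

$$\sqrt{r_{n+1}^2+2\alpha e_{n+1}}\le r_n+\varepsilon_n,\qquad \varepsilon_n:=(1+2\lambda)\theta_n(a_n+a_{n-1}). \tag{2.7}$$

Both assertions follow from this estimate.

(1) Put $\mu_n=\max\{r_n,a_{n-1}\}$. For $n\geq N$, (2.7) and $a_n\le r_n$ give

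$$\mu_{n+1}\le(1+2\theta_n+4\lambda\theta_n)\mu_n\le\exp(4\lambda\theta_n)(1+2\theta_n)\mu_n. \tag{2.8}$$

Since $a_{n+1}\le\mu_{n+1}$, the bound holds for all $n\ge1$ with

$$K_*=\exp(4\lambda\Theta)\max\{a_1,\dots,a_{N-1},r_N\}.$$

If $2\delta\alpha_n\le\alpha_{n+1}$ for all $n\ge2$, then (2.4) holds with $\lambda=0$ and $N=2$, and this constant is $\max\{a_1,a_2\}$.

(2) By (1), $a_n\le K_*\exp(2\Theta)$, so $\sum\varepsilon_n<+\infty$. By (2.7), the nonnegative sequence $r_n+\sum_{j\ge n}\varepsilon_j$ is nonincreasing for $n\geq N$. Hence $(r_n)$ converges, and

$$0\le2\alpha e_{n+1}\le(r_n+\varepsilon_n)^2-r_{n+1}^2\to0.$$

It follows that $F(x^n)\to\min F$, and that $\|x^n-x_*\|^2=r_n^2-2\lambda\alpha_ne_n$ converges for every $x_*\in S$.

Let $u$ and $v$ be weak limits of subsequences of $(x^n)$. Both lie in $S$, because $F$ is weakly lower semicontinuous. Therefore

$$2\langle x^n,u-v\rangle=\|x^n-v\|^2-\|x^n-u\|^2+\|u\|^2-\|v\|^2$$

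converges. Passing to the limit along the two subsequences gives $\langle u,u-v\rangle=\langle v,u-v\rangle$, so $u=v$. The bounded sequence $(x^n)$ thus has exactly one weak sequential cluster point. It converges weakly to that point, which lies in $S$. ∎

The constant $K_*$ above involves the first $N$ iterates. The following supplement, which is not needed for Theorem 2.2, gives a constant determined by the data alone.

**Proposition 2.3.** *Under the assumptions of Theorem 2.2, the bound in (1) holds with $K_*=C\|x^1-x_*\|$, where $C$ depends only on $\delta$, $\alpha_1L$ and $\Theta$. In particular, (1.4) holds with $CK$ in place of $K$.*

*Proof.* Keep the notation above and take $\lambda=\delta/(1-\delta)$. Call $n\ge2$ exceptional if the inequality in (2.4) fails at $n$. This means that $\alpha_n/\alpha_{n+1}>\rho:=(1+\delta)/(2\delta)$, where $\rho>1$. Since $\alpha_1/\alpha\le\max\{1,\alpha_1L/\delta\}$, the number of exceptional indices is at most

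$$b=\log_\rho\max\{1,\alpha_1L/\delta\}.$$

The derivation of (2.8) applies at every other $n\ge2$.

Put $M=2+\alpha_1L$. For every $n\ge1$, nonexpansiveness of the proximal operator and (1.3) give $a_{n+1}\le(1+\alpha_1L)\|z^n-x_*\|$, and hence $\|p\|\le M\|z^n-x_*\|$. Also $q_n\le\delta\alpha_1/\alpha\le M$. So (2.5) at $x_*$ gives $\alpha_ne_{n+1}\le(M+M^3)\|z^n-x_*\|^2$, and

$$r_{n+1}\le B\|z^n-x_*\|,\qquad B:=\sqrt{M^2+2\lambda(M+M^3)}\geq1.$$

Since $z^1=x^1$, this yields $\mu_2\le Ba_1$. For $n\ge2$ we have $\|z^n-x_*\|\le(1+2\theta_n)\mu_n$, so $\mu_{n+1}\le B(1+2\theta_n)\mu_n$. Using this at the exceptional indices and (2.8) at the others proves the claim with $C=B^{b+1}\exp(4\lambda\Theta)$. ∎

**Remark 2.4.** The only earlier argument for this theorem that we know of is the one in [5]. It quotes four auxiliary results: a product estimate [10], a stepsize bound [11], a lemma on almost monotone sequences [12] and a quasi-Fejér theorem [13]. The elementary reasoning needed in their place is written out in the proof of Theorem 2.2.

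To identify the cluster points, [5] also derives limits for $z^n-x^{n+1}$, $z^n-x^n$, $x^{n+1}-x^n$ and $\nabla f(z^n)-\nabla f(x^{n+1})$, and then relies on maximal monotonicity of $\nabla f+\partial g$. That whole stage is unnecessary here, because (2.7) gives $F(x^n)\to\min F$ directly. The proof of Theorem 2.2 uses Lipschitz continuity only to ensure that $\alpha>0$.

## 3. Numerical Experiments

We compute two iterations exactly to show that the constant in (1.4) has to be changed. Let $H=\mathbb R$, $g=0$, $L\ge1$ and

$$f(x)=\begin{cases}x^2/2,&x\ge0,\\ Lx^2/2,&x<0.\end{cases} \tag{3.1}$$

Then $f$ is convex, $f'$ is $L$-Lipschitz, and $S=\{0\}$. Take any $\delta\in(0,1)$ and any nonnegative summable sequence $(\theta_n)$ with $\theta_2>0$. From $x^0=x^1=1$ and $\alpha_1=1$, Algorithm 2.1 produces

$$z^1=1,\qquad x^2=0,\qquad\alpha_2=\delta,\qquad z^2=-\theta_2,\qquad x^3=\theta_2(\delta L-1).$$

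Here $K=1$, so (1.4) at $n=2$ would say that

$$\theta_2|\delta L-1|\le(1+2\theta_1)(1+2\theta_2).$$

This is false for large $L$. Table 1 uses $\delta=0.4$, $\theta_1=1$ and $\theta_2=1/4$, the values chosen in the experiments of [5].

TABLE 1. The third iterate for (3.1) and the bound asserted in (1.4).

| $L$ | $x^3$ | Right side of (1.4) | Bound holds at $n=2$ |
|---|---|---|---|
| 10 | 0.75 | 4.5 | yes |
| 50 | 4.75 | 4.5 | no |
| 100 | 9.75 | 4.5 | no |
| 1000 | 99.75 | 4.5 | no |

The bound fails because $\alpha_2$ is computed where the curvature is $1$ and then used where it is $L$. By continuity, a violation persists when $\alpha_1$ is slightly less than $1$, so it does not depend on $x^2$ being the minimizer. Letting $L\to\infty$ also shows that the dependence of $C$ on $\alpha_1L$ in Proposition 2.3 cannot be removed.

## 4. Conclusion

For solvable convex problems with a Lipschitz gradient, and for summable inertial parameters, weak convergence of Algorithm 2.1 follows from the single estimate (2.7) for every $\delta\in(0,1)$. The product bound of [5] is false in general with its printed constant. It holds once that constant is multiplied by a factor depending only on $\delta$, $\alpha_1L$ and $\sum\theta_n$.
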